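\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\M}{\mathcal{M}}

\title{Exact Exponent and Sample Size for Crowdsourcing\\ with Unknown Workers and Rare Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the confusion matrices of $m$ workers are known, the minimax error in the Dawid-Skene model has exponent $mI$, where $I$ is an average Chernoff information, and $I^{-1}\log n$ workers suffice to label $n$ items without a mistake. We solve both problems when the confusion matrices are unknown and the true labels are arbitrary, for workers from a fixed population. Both answers change. We find the exact minimax exponent for fixed and for growing $n$. Apart from degenerate populations, it is smaller than $mI$ unless $n$ is exponential in $m$. The sharp sample size for exact recovery is $\log n/\min\{I,D_1\}$, where $D_1$ is an explicit conditional Kullback-Leibler divergence that can be smaller than $I$ by any factor. More generally, we determine the sharp sample size for every configuration of class sizes, and attain it with one procedure that knows nothing about the workers, their population or the class sizes. A bounded number of items per class already restores the requirement $I^{-1}\log n$, although it is too few to estimate the confusion matrices.
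\end{abstract}

\section{Introduction}

Supervised learning depends on labeled data, and much of that data is produced by crowds. Since individual workers make mistakes, each item is shown to several of them and their answers are combined. The standard model for this task is due to Dawid and Skene \cite{DS}. It gives every worker a confusion matrix, whose $g$th row is the distribution of her answer to an item of class $g$.

Gao, Lu and Zhou \cite{GLZ} found the exact error exponent of this model when the confusion matrices are known. With $m$ workers, the minimax error over all true labels is $\exp(-(1+o(1))mI)$, where $I$ is an average Chernoff information. Hence $(1+o(1))I^{-1}\log n$ workers label all $n$ items correctly. They also showed that a plug-in rule has the same guarantee in probability whenever the matrices can be estimated consistently, for instance by the spectral method of \cite{ZCZJ}.

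Consistent estimation requires many items from every class. This excludes a common use of crowds, namely the search for a few positives in a large collection. A million ordinary items reveal how each worker treats ordinary items, but not who can recognize a rare one. The sharp results that we know for unknown parameters avoid this difficulty. Some assume classes of comparable size, in latent class models \cite{LG}, Gaussian mixtures \cite{CY} and block models \cite{AS}. Others use symmetric models in which one class determines the parameters of the other \cite{OOSY,Nd}. For imbalanced crowdsourcing, \cite{SGVVK} gives conditions under which majority voting recovers the minority classes. To our knowledge, the minimax problem of \cite{GLZ} has remained open for unknown workers.

\paragraph{Main Contribution.} We solve this problem for workers from a fixed population. First, we find the exact exponent for fixed and for growing $n$. In the one-coin model it equals the exponent of majority voting at $n=1$ and equals $I$ when $n\to\infty$. For general confusion matrices it stays below $I$ until $n$ reaches an exponential threshold, which we identify. Second, we show that the necessary and sufficient number of workers for exact recovery is
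\[
m=(1+o(1))\frac{\log n}{\min\{I,D_1\}},\qquad
D_1=\min_{g\neq h}\E\,\KL\big(\E[\pi_{h*}\mid\pi_{g*}]\,\big\|\,\pi_{g*}\big),
\]
where $\pi_{g*}$ is the $g$th row of a random worker's confusion matrix. Third, we give the corresponding threshold for every configuration of class sizes, together with a single adaptive procedure that attains all of these thresholds.

Several of our tools come from information theory. The case of fixed $n$ amounts to anonymous hypothesis testing, whose exponents were found by Chen and Wang \cite{CW} for finitely many sensor types. Our work concerns mainly growing $n$, where the data reveal a part of each confusion matrix. The search for rare items borrows from Hoeffding's universal test \cite{Ho} and from minimum entropy decoding \cite{CK}, and one lower bound uses the blowing-up argument \cite{CK}. Universal outlier testing \cite{LNV} is a related problem with a fixed number of sequences and identically distributed coordinates.

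Section \ref{sec:setting} describes the model. Section \ref{sec:main} states the exponent and the sample size. Section \ref{sec:adapt} presents the adaptive procedure and the threshold for general class sizes. Section \ref{sec:disc} draws consequences for EM and majority voting, and Section \ref{sec:proof} contains the proofs.

\section{Problem Setting}\label{sec:setting}

There are $m$ workers and $n$ items, with deterministic true labels $y\in[k]^n$. The answers $X_{ij}$ are independent, and
\[
\PP(X_{ij}=l)=\pi^{(i)}_{y_jl}.
\]
We call $\Pi=(\pi^{(1)},\dots,\pi^{(m)})$ the crowd. The column $X_j$ of answers to an item of class $g$ has distribution $P_g=\bigotimes_i\pi^{(i)}_{g*}$, and $n_g$ is the number of such items. Throughout, $k\geq2$ is fixed, $m\to\infty$, and $n$ may depend on $m$.

The population of workers is a fixed distribution $G$ on confusion matrices whose entries are at least some $\rho>0$. A matrix $\pi$ without superscript is a draw from $G$. So that the classes have identifiable names, we assume
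\begin{equation}\label{eq:dom}
\E\pi_{gg}>\E\pi_{gl}\qquad\text{for all }g\neq l.
\end{equation}
Individual workers may be spammers or adversaries. A sequence of crowds has \emph{profile} $G$ if all entries are at least $\rho$ and the empirical distribution of the $\pi^{(i)}$ converges weakly to $G$. A \emph{random crowd} consists of the first $m$ terms of an i.i.d.\ sequence from $G$, and has profile $G$ almost surely.

An estimator may be randomized and may depend on $G$, but it does not see $\Pi$. We consider the two risks
\[
\M(\hat y,\Pi)=\sup_{y\in[k]^n}\frac1n\sum_{j=1}^n\PP_{\Pi,y}(\hat y_j\neq y_j),\qquad
\M^*(\hat y,\Pi)=\sup_{y\in[k]^n}\max_{j\in[n]}\PP_{\Pi,y}(\hat y_j\neq y_j).
\]
The first is the risk of \cite{GLZ}. The second protects every item, however small its class. We say that a risk has \emph{exact exponent} $E$ if, for every $\epsilon>0$,
\begin{itemize}
\item some estimator has risk at most $e^{-m(E-\epsilon)}$ for all large $m$, along every sequence of crowds with profile $G$;
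\item every estimator has risk at least $e^{-m(E+\epsilon)}$ with probability tending to $1$ over a random crowd.
\end{itemize}
Thus the lower bounds hold for typical crowds, and not only for a worst one.

Finally, put $\KL_{hg}=\E\,\KL(\pi_{h*}\|\pi_{g*})$ and
\[
\Lambda_{gh}(t)=-\E\log\sum_{l=1}^k\pi_{gl}^{1-t}\pi_{hl}^t,\qquad
I=\min_{g\neq h}\max_{0\leq t\leq1}\Lambda_{gh}(t).
\]
By \cite{GLZ}, $I$ is the optimal exponent when $\Pi$ is known. For $g\neq h$ and $0<t<1$, (\ref{eq:dom}) and Jensen's inequality give
\begin{equation}\label{eq:jensen}
0<\Lambda_{gh}(t)\leq(1-t)\KL_{hg},\qquad\text{and hence}\qquad \KL_{hg}>I>0.
\end{equation}

\section{Main Results}\label{sec:main}

We need a version of $\Lambda_{gh}$ for a worker who is only partly known. Let $Z$ be a collection of rows of $\pi$, possibly empty. Let $u$ and $v$ be strictly positive distributions on a finite set that depend continuously on $\pi$. For $0<t<1$, define
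\begin{equation}\label{eq:Lambda}
\Lambda(t;u,v\mid Z)=\sup_f\E\Big[-(1-t)\log\sum_xu(x)e^{tf(Z,x)}-t\log\sum_xv(x)e^{-(1-t)f(Z,x)}\Big],
\end{equation}
where $f$ ranges over bounded measurable functions. One can read $f(Z,x)$ as the weight of the answer $x$ from a worker of whom only $Z$ is known. The quantity (\ref{eq:Lambda}) is nonnegative. It is concave in $t$, since the objective is jointly concave in $t$ and $t(1-t)f$.

Write $\Lambda_{gh|a}(t)=\Lambda(t;\pi_{g*},\pi_{h*}\mid\pi_{a*})$. By H\"older's inequality, $\Lambda(t;\pi_{g*},\pi_{h*}\mid Z)\leq\Lambda_{gh}(t)$. Equality holds when $Z$ contains both rows, with $f=\log(\pi_{hx}/\pi_{gx})$. For $y\in[k]^n$, let $u_y=\pi_{y_1*}\otimes\dots\otimes\pi_{y_n*}$. Our exponents are
\begin{align*}
I_n&=\min_{y\neq y'}\ \sup_{0<t<1}\Lambda(t;u_y,u_{y'}\mid\emptyset),\\
I_\infty&=\min_{a}\min_{g\neq h}\ \sup_{0<t<1}\Lambda_{gh|a}(t),\\
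E(\beta)&=\min\Big\{I,\ \min_a\min_{g\neq h}\sup_{0<t<1}\big[\Lambda_{gh|a}(t)+(1-t)\beta\,\II\{g\neq a\}+t\beta\,\II\{h\neq a\}\big]\Big\}.
\end{align*}
Here $a$ ranges over all of $[k]$, including $g$ and $h$. Note that $E(0)=I_\infty$.

\begin{thm}\label{thm:main}
\begin{enumerate}
\item[(i)] If $n$ is fixed, both $\M$ and $\M^*$ have exact exponent $I_n$.
\item[(ii)] If $n\to\infty$ at any rate, $\M^*$ has exact exponent $I_\infty$.
\item[(iii)] If $n\to\infty$ and $m^{-1}\log n\to\beta\in[0,\infty)$, then $\M$ has exact exponent $E(\beta)$.
\end{enumerate}
\end{thm}

The hardest labels in (ii) put all items but one in a class $a$. The data then reveal the $a$th row of every worker, and the last item has to be decided by a vote whose weights depend on that row alone. In (iii), a mistake on that item costs only $1/n$, which explains the terms in $\beta$. In the one-coin model each row determines the other, so $E(\beta)=I$ for all $\beta$. This is exceptional.

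\begin{corollary}\label{cor:gap}
Suppose that, for some pair $(g,h)$ attaining the minimum in $I$, the row $\pi_{h*}$ is not almost surely a function of $\pi_{g*}$. Then $I_\infty<I$, and there is $\beta^*\in(0,I]$ such that $E(\beta)=I$ if and only if $\beta\geq\beta^*$.
\end{corollary}

The hypothesis holds whenever $G$ has a density.

We turn to the number of workers needed to label every item correctly. For $r\geq1$, let $\mathcal Y_r$ be the set of label vectors in which every class is either absent or has at least $r$ items. In particular $\mathcal Y_1=[k]^n$. Define
\begin{equation}\label{eq:Dr}
D_r(g,h)=\frac1r\,\E\,\KL\big(\E[\pi_{h*}^{\otimes r}\mid\pi_{g*}]\,\big\|\,\pi_{g*}^{\otimes r}\big),\qquad D_r=\min_{g\neq h}D_r(g,h).
\end{equation}

\begin{thm}\label{thm:size}
Fix $r\geq1$ and assume $m^{-1}\log n\to\beta<\infty$.
\begin{enumerate}
\item[(i)] If $\beta<\min\{I,D_r\}$, then $\min_{y\in\mathcal Y_r}\PP_{\Pi,y}(\hat y=y)\to1$ along every sequence of crowds with profile $G$, for an estimator that depends on none of $G$, $\rho$ and $r$.
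\item[(ii)] If $\beta>\min\{I,D_r\}$, then for every estimator, $\min_{y\in\mathcal Y_r}\PP_{\Pi,y}(\hat y=y)\to0$ in probability over a random crowd.
\end{enumerate}
Moreover, $0<D_1\leq D_2\leq\cdots$, and $D_r(g,h)\geq\KL_{hg}-k\log(r+1)/r$. Hence $D_r>I$ for all sufficiently large $r$.
\end{thm}

For an example, take $k=2$ and let every worker have $\pi_{11}=0.6$. A quarter of the workers are specialists with $\pi_{22}=0.99$. The others cannot tell the classes apart, so that $\pi_{22}=0.4$. The required number of workers, divided by $\log n$, is as follows.
\begin{center}
\begin{tabular}{ccccc}
$r=1$&$r=2$&$r=3$&$r\geq4$&known workers\\\hline
$22.6$&$16.2$&$12.3$&$10.8$&$10.8$
\end{tabular}
\end{center}
Four unlabeled rare items are thus as good as a list of the specialists, although four answers cannot show reliably who is one. The loss at $r=1$ can be arbitrarily large. Let $\pi_{11}=1/2+s/10$, let a fraction $s$ of the workers have $\pi_{22}=0.9$, and let the others have two equal rows. As $s\to0$, $I$ is of order $s$ while $D_1=O(s^2)$.

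\section{Adaptive Estimation}\label{sec:adapt}

The estimators behind Theorem \ref{thm:main} use $G$, and this cannot be avoided in general (see the end of Section \ref{sec:pfmain}). For exact recovery no such knowledge is needed. We describe the procedure and then show that it is optimal for each configuration of class sizes.

\subsection{The Procedure}

The only tuning parameter is an integer $K$. The \emph{majority label} of an item is its most frequent answer, with ties broken by a fixed rule. A set $U$ of at most $K$ items defines a \emph{template}, which is the product distribution $q$ on $[k]^m$ with marginals
\[
q_i(l)=\frac{1+|\{j\in U:X_{ij}=l\}|}{k+|U|}.
\]

\paragraph{Step 1: large classes.} Let $N_0=\lceil e^{\sqrt m}\rceil$. Start from $\hat B=\emptyset$, and always write $\hat F=\sum_{g\in\hat B}\hat n_g\hat P_g$. Find the largest integer $N\geq N_0$ such that, for some template $q$, the set
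\[
J=\big\{j:\ Nq(X_j)\geq e^{m^{3/4}}\hat F(X_j)\big\}
\]
has at least $N$ elements. Let $h$ be the most frequent majority label in $J$, and let $J_h$ consist of the items of $J$ with that majority label. Stop if there is no such $N$, or if $h\in\hat B$. Otherwise add $h$ to $\hat B$, set
\[
\hat n_h=N,\qquad
\hat\pi^{(i)}_{hl}=\Big(1-\frac1m\Big)\frac{|\{j\in J_h:X_{ij}=l\}|}{|J_h|}+\frac1{km},\qquad
\hat P_h=\bigotimes_i\hat\pi^{(i)}_{h*},
\]
and repeat.

\paragraph{Step 2: rare items.} Draw $K$ artificial columns from $\hat P_g$ for each $g\in\hat B$, and call them $\tilde X$. Let $\hat H$ denote entropy under the empirical distribution of the $m$ rows of $(X,\tilde X)$. Accept a set $U$ of at most $K$ items if
\begin{equation}\label{eq:accept}
\exp\big(-m\hat H(X_W\mid X_{U\setminus W},\tilde X)\big)\geq e^{m^{3/4}}\prod_{j\in W}\hat F(X_j)
\qquad\text{for every nonempty }W\subseteq U.
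\end{equation}

\paragraph{Step 3: labels.} An item that belongs to an accepted set receives its majority label. Any other item receives $\arg\max_{g\in\hat B}\hat n_g\hat P_g(X_j)$.

\medskip
If $\hat B$ is empty, every set is accepted. Step 1 looks for regions that hold more items than the classes found so far can explain. Step 2 accepts a group when every part of it is predicted better by the rest of the group than by the large classes. The procedure takes $n^{K+2}m^{O(1)}$ operations for $K\leq\log\log m$.

\subsection{Arbitrary Class Sizes}

Suppose that each $n_g$ is either constant or tends to infinity. Let $S$ be the set of classes of the second kind, and assume $m^{-1}\log n_g\to\beta_g\in[0,\infty)$ for $g\in S$. Every sequence of label vectors with $\log n=O(m)$ has a subsequence of this form. Let $R$ be the finite set of items whose classes lie outside $S$.

Draw a worker $\pi$ from $G$, let $\xi_j$ be her answer to item $j\in R$, and write $\pi_S=(\pi_{g*})_{g\in S}$. For a nonempty $T\subseteq R$ and a map $\sigma:T\to S$, put
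\[
D(T,\sigma)=\E\log\frac{\PP(\xi_T\mid\xi_{R\setminus T},\pi_S)}{\prod_{j\in T}\pi_{\sigma(j)\xi_j}}.
\]
This is the evidence that one worker provides against each item $j\in T$ belonging to the class $\sigma(j)$. It is positive by (\ref{eq:DT}) below. With $\max\emptyset=0$, define
\begin{equation}\label{eq:theta}
\theta=\max\bigg\{\max_{g\neq h\in S}\ \inf_{0<t<1}\frac{(1-t)\beta_g+t\beta_h}{\Lambda_{gh}(t)},\ \ \max_{T,\sigma}\frac{\sum_{j\in T}\beta_{\sigma(j)}}{D(T,\sigma)}\bigg\}.
\end{equation}

\begin{thm}\label{thm:adaptive}
\begin{enumerate}
\item[(i)] If $\theta<1$, there is a constant $K_0$ such that the procedure with any $K_0\leq K\leq\log\log m$ satisfies $\PP_{\Pi,y}(\hat y=y)\to1$. This holds for all labels with the given class sizes and every sequence of crowds with profile $G$.
\item[(ii)] If $\theta>1$, the crowd is random, and $y$ is uniform among the labels with the given class sizes, then $\PP(\hat y=y)\to0$ for every estimator, even one that knows $G$ and the class sizes.
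\end{enumerate}
\end{thm}

Since $\theta$ is homogeneous in $(\beta_g)$, the sharp sample size is the right side of (\ref{eq:theta}) with $\log n_g$ in place of $\beta_g$. The choice $K=\lfloor\log\log m\rfloor$ attains it for all populations and class sizes at once. For a given population and configuration, a constant $K$ suffices and the running time is polynomial. The first term of (\ref{eq:theta}) is present even when the workers are known. The whole cost of not knowing them lies in the second term, where rare items are found in groups and each rare class helps to find the others.

\section{Discussion}\label{sec:disc}

\subsection{EM Algorithm}

The E-step of the Dawid-Skene algorithm is a plug-in rule, and \cite{GLZ} shows that it matches the rule for known workers once the confusion matrices are estimated consistently. Our results delimit this statement from both sides. When $D_1<I$, no initialization lets EM, or any other method, recover arbitrary labels with $(1+o(1))I^{-1}\log n$ workers. On the other hand, consistency is more than that sample size requires, because $r$ items per class suffice as soon as $D_r\geq I$.

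Our setting is narrower than that of \cite{GLZ} in one respect. We keep $k$ and $G$ fixed, so we do not cover a growing number of classes or crowds whose average information tends to zero.

\subsection{Majority Voting}

For heterogeneous one-coin workers, majority voting has a worse exponent than $I$ \cite{GLZ}. With general and unknown confusion matrices, it can be optimal. Call $G$ \emph{symmetric} if it is invariant under applying the same permutation to the rows and the columns of $\pi$, and put
\[
J(G)=-\min_{0<s\leq1}\E\log\big(\pi_{11}s+\pi_{12}s^{-1}+1-\pi_{11}-\pi_{12}\big).
\]
In the one-coin model this is the majority voting exponent of \cite{GLZ}.

\begin{thm}\label{thm:MV}
If $G$ is symmetric, then $I_1=J(G)$, and majority voting has $\M^*\leq e^{-m(J(G)-o(1))}$ along every sequence of crowds with profile $G$. If in addition $k\geq3$ and the rows of $\pi$ are independent, then $I_n=I_\infty=J(G)$ for every $n$.
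\end{thm}

For such populations, however varied the workers are, no algorithm improves the worst-case exponent of majority voting with subexponentially many items.

\section{Proofs}\label{sec:proof}

Constants may depend on $k$, $\rho$ and $G$. We use three standard facts. First, by (\ref{eq:dom}) and Hoeffding's inequality, there is $c>0$ such that, for crowds with profile $G$ and large $m$, each majority label is wrong with probability at most $e^{-cm}$.

Second, let $Q_i$ and $u_i$ be distributions on a fixed finite set, with the entries of $u_i$ bounded away from zero. Chebyshev's inequality for the log-likelihood ratio gives
\begin{equation}\label{eq:cm}
\Big(\bigotimes_iQ_i\Big)(A)\geq\frac12\quad\Longrightarrow\quad
\Big(\bigotimes_iu_i\Big)(A)\geq\exp\Big(-\sum_i\KL(Q_i\|u_i)-O(\sqrt m)\Big).
\end{equation}

Third, for a class $h$ and $\phi\in\{-1,1\}^{m\times k}$, put
\[
V^h_j(\phi)=\frac1m\sum_i\Big(\phi_{iX_{ij}}-\sum_l\phi_{il}\pi^{(i)}_{hl}\Big).
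\]
If $p_i$ is the vector of frequencies of worker $i$'s answers on a set $J$ of items, then
\begin{equation}\label{eq:l1}
\frac1m\sum_i\|p_i-\pi^{(i)}_{h*}\|_1=\max_\phi\frac1{|J|}\sum_{j\in J}V^h_j(\phi).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

We reduce both bounds to tests between two hypotheses in which some rows of each worker are known. Two lemmas are needed, and they are proved in Section \ref{sec:tech}. In the setting of (\ref{eq:Lambda}), let $u_i,v_i,Z_i$ be the values for worker $i$, and put $P_u=\bigotimes_iu_i$ and $P_v=\bigotimes_iv_i$. For real \emph{offsets} $b$ and $b'$, let
\[
C=\sup_{0<t<1}\big[\Lambda(t;u,v\mid Z)+(1-t)b+tb'\big].
\]

\begin{lemma}\label{lm:test}
\begin{enumerate}
\item[(i)] If $\lambda<C$, there are $\gamma>0$ and a function $f(z,x)$, Lipschitz in $z$ on the whole product of simplices, such that for crowds with profile $G$ and large $m$,
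\[
P_u\Big(\sum_if(Z_i,x_i)\geq-\gamma m\Big)\leq e^{-m(\lambda-b)},\qquad
P_v\Big(\sum_if(Z_i,x_i)\leq\gamma m\Big)\leq e^{-m(\lambda-b')}.
\]
\item[(ii)] Let $\lambda>C$, and let $\psi(x)\in[0,1]$ be any test that depends on the crowd only through $Z_1,\dots,Z_m$. With probability tending to $1$ over a random crowd,
\[
\max\big\{e^{-mb}\,\E_{P_u}\psi,\ e^{-mb'}\,\E_{P_v}(1-\psi)\big\}\geq e^{-m\lambda}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:large}
Let the crowds have profile $G$, let $\log n=O(m)$, and fix $\eta>0$. Run Step 1 with any integer $N_0\geq e^{\sqrt m}$ and with $\lceil8k/\eta\rceil\leq K\leq\log\log m$. Suppose that
\begin{equation}\label{eq:visible}
\log(n_g/n_h)\leq m(\KL_{hg}-\eta)\qquad\text{whenever }g\neq h\text{ and }n_g,n_h\geq N_0/(2k).
\end{equation}
Then for large $m$, uniformly in $y$, the following holds with probability at least $1-e^{-m^2}$. The set $\hat B$ contains every class with $n_g\geq2N_0$, and only classes with $n_g\geq N_0/(2k)$. For each $g\in\hat B$,
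\begin{equation}\label{eq:accuracy}
\sum_i\|\hat\pi^{(i)}_{g*}-\pi^{(i)}_{g*}\|_1=O(\sqrt m),\qquad
\Big|\log\frac{\hat n_g}{n_g}\Big|+\max_x\Big|\log\frac{\hat P_g(x)}{P_g(x)}\Big|\leq m^{2/3}.
\end{equation}
\end{lemma}

\paragraph{Upper Bound.} Fix a positive $\lambda$ below the claimed exponent. In a \emph{duel} between $u$ and $v$, we take $f$ from Lemma \ref{lm:test}(i) and declare $v$ the winner exactly when $\sum_if(Z_i,x_i)>0$. We output the hypothesis that wins all of its duels, and an arbitrary one if there is none.

Suppose that the $Z_i$ are replaced by estimates whose average $\ell_1$ error is below a small enough constant. Then the sum changes by less than $\gamma m$, whatever $x$ is. A lost duel therefore still implies one of the events in Lemma \ref{lm:test}(i), and the estimates need not be independent of $x$.

For (i), hold duels between all pairs $u_y,u_{y'}$, with empty $Z$ and zero offsets. This gives $\PP(\hat y\neq y)\leq k^ne^{-m\lambda}$.

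For (ii), let $a$ be the most frequent majority label. Estimate $\pi^{(i)}_{a*}$ by the frequencies of worker $i$'s answers on the items with that majority label. Fix $\delta\in(0,1/(2k))$. The probability that more than $\delta n$ majority labels are wrong is at most $2^ne^{-c\delta nm}$. For a class $h$ with $n_h\geq n/(2k)$, the probability that (\ref{eq:l1}) exceeds $\delta$ on the set of all its items is at most $2^{mk}e^{-\delta^2mn_h/2}$. Both bounds are smaller than any fixed exponential in $m$, because $n\to\infty$.

Outside these events, $n_a\geq n/(2k)$ and our estimate has average $\ell_1$ error $O(\delta)$. For each item, hold duels between all pairs of classes, with $Z=\pi_{a*}$ and zero offsets. If $\delta$ is small, a union bound over $a$ and the opponents gives $\M^*=O(e^{-m\lambda})$. Since $\M\leq\M^*$, this also covers (iii) with $\beta=0$.

For (iii) with $\beta>0$, run Step 1 with $N_0=\lceil\max\{e^{\sqrt m},ne^{-m\lambda}\}\rceil$. Since $\lambda<I$, (\ref{eq:jensen}) shows that (\ref{eq:visible}) holds for every $y$, with $\eta=(I-\lambda)/2$. Take $K=\lceil8k/\eta\rceil$. On the event of Lemma \ref{lm:large}, $\hat B$ is nonempty, and we let $a$ be its first element. The duel between $g$ and $h$ uses
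\begin{itemize}
\item $Z=(\pi_{g*},\pi_{h*})$ and offsets $(0,0)$, if $g,h\in\hat B$;
\item $Z=\pi_{g*}$ and offsets $(0,\beta)$, if $g\in\hat B$ and $h\notin\hat B$;
\item $Z=\pi_{a*}$ and offsets $(\beta,\beta)$, if $g,h\notin\hat B$.
\end{itemize}
In each case $C\geq E(\beta)>\lambda$, and the number of possible duels is bounded. An item whose class has $n_g\geq2N_0$ is therefore mislabeled with probability $O(e^{-m\lambda})$. Any other item is mislabeled with probability $O(\min\{1,e^{-m(\lambda-\beta)}\})$. The latter items form a fraction at most $2kN_0/n=e^{-m(\min\{\beta,\lambda\}-o(1))}$ of the total. Hence $\M\leq e^{-m(\lambda-o(1))}$.

\paragraph{Lower Bound.} Fix an estimator. For (i), take a pair $y\neq y'$ attaining $I_n$, and let $\psi$ be the conditional probability that $\hat y=y'$ given the data. Both errors of $\psi$ are at most $n\M$, so Lemma \ref{lm:test}(ii) gives the claim.

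For (ii) and (iii), fix $a$ and $g\neq h$. Given a column $x$, place it at a uniformly random position $j$, fill the other $n-1$ positions with independent draws from $P_a$, and run the estimator. Let $\psi(x)$ be the probability that $\hat y_j=h$. This test depends on the crowd only through the rows $\pi^{(i)}_{a*}$. Both of its errors are at most $\M^*$, so Lemma \ref{lm:test}(ii) with zero offsets proves (ii). Moreover,
\begin{equation}\label{eq:dilute}
\E_{P_g}\psi\leq n^{\II\{g\neq a\}}\M,\qquad \E_{P_h}(1-\psi)\leq n^{\II\{h\neq a\}}\M.
\end{equation}
Indeed, the error probability of one item is always at most $n\M$. If the inserted column has class $a$, the label vector does not depend on $j$, and the average over $j$ is at most $\M$. Lemma \ref{lm:test}(ii) with offsets $\beta\II\{g\neq a\}$ and $\beta\II\{h\neq a\}$ now gives the second term of $E(\beta)$.

For the term $I$, give the other $n-1$ items independent uniform labels in $\{g,h\}$ instead, and take $Z=(\pi_{g*},\pi_{h*})$. The two errors of the resulting test add up to at most $2\M$, and the lemma applies with zero offsets. \qed

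\medskip
The same test shows why the estimator has to depend on $G$. Take $k=2$ and two point masses $G$ and $G'$ with the same first row and with Chernoff informations $I<I'$. Their exponents in (ii) are $I$ and $I'$. If an estimator attains $I'$ under $G'$, its test with $a=g=1$ has $\E_{P_1}\psi\leq e^{-m(I'-o(1))}$ under both populations. Apply Lemma \ref{lm:test}(ii) under $G$ with offsets $(I-I',0)$, for which $C<I$. It follows that $\E_{P_2}(1-\psi)\geq e^{-m\lambda}$ for some $\lambda<I$, so the estimator does not attain $I$ under $G$.

\subsection{Proof of Corollary \ref{cor:gap}}

The proof of Lemma \ref{lm:test} shows that the supremum in (\ref{eq:Lambda}) is attained. If $\Lambda_{gh|g}(t)=\Lambda_{gh}(t)$ for some $t\in(0,1)$, then equality in H\"older's inequality gives $\pi_{hl}\propto\pi_{gl}e^{f(\pi_{g*},l)}$ almost surely. This contradicts the hypothesis, so $\Lambda_{gh|g}<\Lambda_{gh}$ on $(0,1)$. The function $\Lambda_{gh|g}$ is concave and tends to zero at both endpoints, so its supremum is strictly less than $I$. Thus $E(0)=I_\infty<I$.

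The function $E$ is continuous and nondecreasing. In each term of its definition, one of the two classes differs from $a$. Letting $t$ tend to the corresponding endpoint gives $E(\beta)\geq\min\{I,\beta\}$. We can therefore take $\beta^*=\min\{\beta:E(\beta)=I\}$. \qed

\subsection{Proof of Theorem \ref{thm:adaptive}}

Let $H$ denote Shannon entropy, and put $H_h=\E H(\pi_{h*})$. Then
\begin{equation}\label{eq:Dentropy}
D(T,\sigma)=\sum_{j\in T}\big(H_{y_j}+\KL_{y_j\sigma(j)}\big)-H(\xi_T\mid\xi_{R\setminus T},\pi_S).
\end{equation}

\paragraph{Upper Bound.} Since $\theta<1$, each pair $g\neq h$ in $S$ has some $t\in(0,1)$ with
\begin{equation}\label{eq:pair}
\Lambda_{gh}(t)>(1-t)\beta_g+t\beta_h.
\end{equation}
By (\ref{eq:jensen}), this implies $\KL_{hg}>\beta_g$. Choose $\eta>0$ such that
\begin{equation}\label{eq:margin}
\KL_{hg}-\beta_g\geq2\eta\quad(g\neq h\in S),\qquad
D(T,\sigma)-\sum_{j\in T}\beta_{\sigma(j)}\geq2\eta\quad(\text{all }T,\sigma).
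\end{equation}
Then (\ref{eq:visible}) holds for large $m$. Let $\mathcal E$ be the event of Lemma \ref{lm:large}. It is enough to bound the probability of failure on $\mathcal E\cap\{\hat B=B\}$ for each $B\subseteq S$ that contains all classes of size at least $2N_0$.

Call an item \emph{small} if its class lies outside $B$. There are at most $2kN_0=e^{O(\sqrt m)}$ small items, so all their majority labels are correct with probability tending to $1$. This settles the case $B=\emptyset$. For nonempty $B$, we show that the accepted sets cover exactly the small items, and that Step 3 labels the other items correctly.

Let $\PP^*$ be the distribution under which $\tilde X$ is independent of $X$ and consists of $K$ columns from the true $P_g$ for each $g\in B$. By (\ref{eq:accuracy}), any event $\mathcal A$ concerning $(X,\tilde X)$ satisfies
\begin{equation}\label{eq:star}
\PP(\mathcal E\cap\{\hat B=B\}\cap\mathcal A)\leq e^{kKm^{2/3}}\PP^*(\mathcal A).
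\end{equation}

\emph{Accepted sets contain only small items.} Suppose that $U$ is accepted and that the set $W$ of its items that are not small is nonempty. By (\ref{eq:accept}) and (\ref{eq:accuracy}),
\begin{equation}\label{eq:false}
\frac{\exp(-m\hat H(X_W\mid X_{U\setminus W},\tilde X))}{\prod_{j\in W}P_{y_j}(X_j)}\geq e^{m^{3/4}-Km^{2/3}}\prod_{j\in W}n_{y_j}.
\end{equation}
Condition on $X_{U\setminus W}$ and $\tilde X$. Under $\PP^*$, the mean of the left side is the sum of its numerator over all values of $X_W$. The values that give one joint empirical distribution contribute at most $1$, since for them the numerator is their probability under one product distribution. There are at most $(m+1)^{k^{(k+1)K}}=e^{(\log m)^{O(1)}}$ joint empirical distributions. By Markov's inequality, (\ref{eq:false}) has $\PP^*$-probability at most
\[
e^{-(1-o(1))m^{3/4}}\prod_{j\in W}n_{y_j}^{-1}.
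\]
The sum of the last product over all $W$ is at most $\prod_{j\in[n]}(1+1/n_{y_j})\leq e^k$. There are at most $(1+2kN_0)^K=e^{O(K\sqrt m)}$ choices of $U\setminus W$. A union bound and (\ref{eq:star}) show that the probability of accepting any such $U$ tends to zero.

\emph{Every small item lies in an accepted set.} Let $L$ be a large even constant. For a given small item, choose a set $U$ that contains it and consists of $R$ together with $L$ items from each class in $S\setminus B$. We take $K_0\geq\max\{|R|+kL,\lceil8k/\eta\rceil\}$. For one worker drawn from $G$, let $\xi_U$ be her answers on $U$, and let $\zeta$ be her answers to $L$ further items from each class in $B$. Put
\[
c_h=H_h+\min_{g\in B}(\KL_{hg}-\beta_g),\qquad h\notin B.
\]
We claim that, when $L$ is large,
\begin{equation}\label{eq:slack}
\sum_{j\in W}c_{y_j}-H(\xi_W\mid\xi_{U\setminus W},\zeta)\geq\eta\qquad\text{for every nonempty }W\subseteq U.
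\end{equation}
By (\ref{eq:Dentropy}) and (\ref{eq:margin}), for $h\in S\setminus B$ and nonempty $T\subseteq R$ we have
\begin{equation}\label{eq:two}
c_h-H_h\geq2\eta,\qquad \sum_{j\in T}c_{y_j}-H(\xi_T\mid\xi_{R\setminus T},\pi_S)\geq2\eta.
\end{equation}

Suppose first that $W$ has at most $L/2$ items from each class in $S\setminus B$. The conditioning in (\ref{eq:slack}) then includes $\xi_{R\setminus W}$ and a collection $\Xi$ of $L/2$ answers to every class in $S$. Hence
\[
H(\xi_W\mid\xi_{U\setminus W},\zeta)\leq H(\xi_{W\cap R}\mid\xi_{R\setminus W},\Xi)+\sum_{j\in W\setminus R}H(\xi_j\mid\Xi).
\]
An infinite collection of such answers determines $\pi_S$, and given $\pi_S$ it is independent of the other answers. By martingale convergence, the terms on the right tend to $H(\xi_{W\cap R}\mid\xi_{R\setminus W},\pi_S)$ and $H_{y_j}$ as $L\to\infty$. There are finitely many different terms, so for large $L$ each is within $\eta$ of its limit. Now (\ref{eq:slack}) follows from (\ref{eq:two}).

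Otherwise $|W\setminus R|>L/2$. The $k\times k$ table that counts the answers in $\xi_W$ by class is sufficient for $\pi$, so the mutual information between $\xi_W$ and $\pi$ is at most $k^2\log(|U|+1)$. Thus $H(\xi_W)\leq\sum_{j\in W}H_{y_j}+k^2\log(|U|+1)$. The left side of (\ref{eq:slack}) is then at least
\[
\eta L-|R|\max_{g\in S}\beta_g-k^2\log(|R|+kL+1),
\]
which exceeds $\eta$ for large $L$. This proves the claim.

Now fix $L$. Keeping only $L$ artificial columns per class can only increase the empirical conditional entropy in (\ref{eq:accept}). Under $\PP^*$, the rows restricted to $U$ and to these columns are independent and take values in a fixed finite set. Their average distribution converges to that of $(\xi_U,\zeta)$. Also, $-m^{-1}\log P_g(X_j)$ is an average of bounded independent variables whose mean tends to $H_{y_j}+\KL_{y_jg}$. By Hoeffding's inequality and (\ref{eq:slack}), with $\PP^*$-probability $1-e^{-\Omega(m)}$, every nonempty $W\subseteq U$ satisfies
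\[
-\sum_{j\in W}\log\sum_{g\in B}n_gP_g(X_j)-m\hat H(X_W\mid X_{U\setminus W},\tilde X)\geq\eta m/2.
\]
Together with (\ref{eq:accuracy}), this implies (\ref{eq:accept}). A union bound over the small items and (\ref{eq:star}) finish this part.

\emph{The other items are labeled correctly.} If the plug-in rule of Step 3 gives the label $h\neq g$ to an item of class $g\in B$, then $n_hP_h(X_j)\geq e^{-2m^{2/3}}n_gP_g(X_j)$. By Markov's inequality, the expected number of items of class $g$ with this property is at most
\[
n_g^{1-t}n_h^t\exp\big(-m(\Lambda_{gh}(t)-o(1))\big).
\]
This tends to zero for the $t$ in (\ref{eq:pair}), which proves (i).

\paragraph{Lower Bound.} Suppose first that the second term of (\ref{eq:theta}) exceeds $1$. Then $\sum_{j\in T}\beta_{\sigma(j)}>D(T,\sigma)+\epsilon$ for some $T$, $\sigma$ and $\epsilon>0$. Generate $y$ by putting the $n$ items in a uniformly random order. Reveal to the estimator the rows $\pi^{(i)}_S$, the positions of the items in $R\setminus T$, and the vector $\tilde y$ obtained from $y$ by relabeling each $j\in T$ as $\sigma(j)$.

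Given this information, the placement $w$ of the items of $T$ is uniform over the injective maps with $\tilde y_{w(j)}=\sigma(j)$. The number of such maps is $N_T=\exp(m\sum_{j\in T}\beta_{\sigma(j)}+o(m))$. Each placement determines a label vector $y_w$, and at most $|T|!$ placements give the same one.

Let $\PP_w$ and $\PP_0$ be the joint distributions of the revealed rows and the data under $y_w$ and $\tilde y$. Under $\PP_w$, $\log(d\PP_w/d\PP_0)$ is a sum of $m$ bounded i.i.d.\ variables with mean $D(T,\sigma)$, and its distribution does not depend on $w$. Therefore
\[
\frac1{N_T}\sum_w\PP_w(\hat y=y_w)\leq o(1)+\frac{e^{m(D(T,\sigma)+\epsilon)}}{N_T}\sum_w\PP_0(\hat y=y_w).
\]
The last sum is at most $|T|!$, so the right side tends to zero.

Now suppose that the first term of (\ref{eq:theta}) exceeds $1$, for a pair with $\beta_g\geq\beta_h$. Then $\beta_g>0$. Reveal the whole crowd, which we may assume to have profile $G$. The estimator with the largest probability of exact recovery maximizes the likelihood among label vectors with the given class sizes. It fails if some item of class $g$ has a strictly larger value of $\ell=m^{-1}\log(P_h/P_g)$ than some item of class $h$.

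For real $t$, let $Q_t(l)\propto\pi_{gl}^{1-t}\pi_{hl}^t$, and put
\[
\kappa_g(t)=\E\,\KL(Q_t\|\pi_{g*}),\qquad\kappa_h(t)=\E\,\KL(Q_t\|\pi_{h*}).
\]
These functions are continuous, vanish only at $0$ and at $1$ respectively, and satisfy $(1-t)\kappa_g(t)+t\kappa_h(t)=\Lambda_{gh}(t)$. Under the product of the workers' $Q_t$, $\ell$ converges in probability to $-\Lambda_{gh}'(t)$, which is strictly increasing in $t$.

If $\beta_h>0$, choose $t\in(0,1)$ with $\kappa_g(t)/\beta_g=\kappa_h(t)/\beta_h$. The common ratio equals $\Lambda_{gh}(t)/((1-t)\beta_g+t\beta_h)$, which is less than $1$. If $\beta_h=0$, take $t=1$. Letting $t\to1$ in (\ref{eq:theta}) then shows that $\kappa_g(1)=\KL_{hg}<\beta_g$. In both cases, pick $s>t$ with $\kappa_g(s)<\beta_g$, and pick $\tau$ strictly between $-\Lambda'_{gh}(t)$ and $-\Lambda'_{gh}(s)$.

By (\ref{eq:cm}), $n_gP_g(\ell>\tau)\to\infty$. We also have $n_hP_h(\ell<\tau)\to\infty$, by (\ref{eq:cm}) if $\beta_h>0$ and because $P_h(\ell<\tau)\to1$ if $\beta_h=0$. The items are independent, so both kinds of item occur with probability tending to $1$. \qed

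\subsection{Proof of Theorem \ref{thm:size}}

Let $\xi^h_1,\xi^h_2,\dots$ be the answers of one random worker to items of class $h$. By (\ref{eq:Dr}),
\begin{equation}\label{eq:Drentropy}
D_r(g,h)=H_h+\KL_{hg}-\frac1rH(\xi^h_1,\dots,\xi^h_r\mid\pi_{g*}).
\end{equation}
For any collection $Z$ of rows, the increments $H(\xi^h_s\mid\xi^h_1,\dots,\xi^h_{s-1},Z)$ are nonincreasing in $s$, by exchangeability. Hence $D_r(g,h)$ is nondecreasing in $r$. By convexity and (\ref{eq:dom}), $D_1(g,h)\geq\KL(\E\pi_{h*}\|\E\pi_{g*})>0$. Since the vector of answer counts is sufficient for $\pi$, the entropy in (\ref{eq:Drentropy}) is at most $rH_h+k\log(r+1)$. Together with (\ref{eq:jensen}), this proves the last assertions of the theorem.

Next consider the setting of Theorem \ref{thm:adaptive} with $y\in\mathcal Y_r$. Suppose that $T$ contains $d_h\geq1$ of the $n_h\geq r$ items of class $h$. Given $\xi_{R\setminus T}$ and $\pi_S$, the entropy of the answers to these items is at most the sum of the last $d_h$ of the first $n_h$ increments with $Z=\pi_S$. This is at most $d_h$ times the average of the first $r$ increments. Summing over $h$, and using $\sigma(j)\in S$, we get
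\[
H(\xi_T\mid\xi_{R\setminus T},\pi_S)\leq\sum_{j\in T}\frac1rH(\xi^{y_j}_1,\dots,\xi^{y_j}_r\mid\pi_{\sigma(j)*}).
\]
By (\ref{eq:Dentropy}) and (\ref{eq:Drentropy}),
\begin{equation}\label{eq:DT}
D(T,\sigma)\geq\sum_{j\in T}D_r(\sigma(j),y_j)\geq|T|D_r.
\end{equation}
Every $\beta_g$ is at most $\beta$, so $\theta\leq\beta/\min\{I,D_r\}$.

For (i), use the procedure with $K=\lfloor\log\log m\rfloor$. If the claim failed, there would be a subsequence of labels in $\mathcal Y_r$ whose probability of failure is bounded away from zero. Along a further subsequence, the class sizes are as in Theorem \ref{thm:adaptive}, and $\theta<1$. This contradicts that theorem, whose proof applies to subsequences without change.

For (ii), suppose $\beta>I$, and split the items evenly between two classes that attain $I$. Then $\theta\geq\beta/I>1$. If instead $\beta>D_r=D_r(g,h)$, take $n_h=r$ and $n_g=n-r$. The choice $T=R$ gives $\theta\geq\beta/D_r>1$. In both cases, Theorem \ref{thm:adaptive}(ii) shows that $\min_{y\in\mathcal Y_r}\PP_{\Pi,y}(\hat y=y)$ has expectation tending to zero. \qed

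\subsection{Proof of Theorem \ref{thm:MV}}

By symmetry, $I_1=\sup_t\Lambda(t;\pi_{1*},\pi_{2*}\mid\emptyset)$. This concave function is invariant under $t\mapsto1-t$, so it is largest at $t=1/2$. There, the objective in (\ref{eq:Lambda}) is concave in $f$, and is unchanged if we negate $f$ and exchange its first two coordinates. We may therefore take $f=(2\log s,-2\log s,0,\dots,0)$ for some $s>0$. The objective becomes $-\E\log(\pi_{11}s+\pi_{12}s^{-1}+1-\pi_{11}-\pi_{12})$. It is concave in $\log s$, and by (\ref{eq:dom}) its maximizer is less than $1$. Hence $I_1=J(G)$. The same expression is the Chernoff exponent for a given wrong label to receive at least as many votes as the true one, which proves the bound for majority voting.

We have $I_1\leq I_n$, because $f$ may use a single item on which $y$ and $y'$ differ. We also have $I_n\leq I_\infty$, by Theorem \ref{thm:main}(i), Lemma \ref{lm:test}(ii) and (\ref{eq:dilute}), which holds for fixed $n$ as well. If $k\geq3$ and the rows are independent, conditioning on $\pi_{3*}$ does not change the distribution of $(\pi_{1*},\pi_{2*})$. Then $\Lambda_{12|3}(t)=\Lambda(t;\pi_{1*},\pi_{2*}\mid\emptyset)$, so $I_\infty\leq I_1$. \qed

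\subsection{Proof of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lm:test}]
For (i), put
\[
\alpha=-\E\log\sum_xu(x)e^{tf(Z,x)},\qquad\alpha'=-\E\log\sum_xv(x)e^{-(1-t)f(Z,x)}.
\]
Choose $t$ and $f$ with $(1-t)(\alpha+b)+t(\alpha'+b')>\lambda$. Both $\alpha$ and $\alpha'$ are continuous in $f$ for the $L^1$ norm, so $f$ can be taken Lipschitz. Adding a constant $\tau$ to $f$ changes $\alpha$ by $-t\tau$ and $\alpha'$ by $(1-t)\tau$. We can thus arrange that $\alpha+b=\alpha'+b'>\lambda$. By Markov's inequality and weak convergence of the crowd, the two probabilities are at most $e^{-m(\alpha-\gamma-o(1))}$ and $e^{-m(\alpha'-\gamma-o(1))}$. A small $\gamma$ gives the claim.

For (ii), let $\mathcal X$ be the finite set, and let $\rho'>0$ bound the entries of $u$ and $v$ from below. Call two distributions $Q,Q'$ on $\mathcal X$, depending measurably on $\pi$, \emph{matched} if $\E[Q\mid Z]=\E[Q'\mid Z]$. We first find a matched pair with
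\begin{equation}\label{eq:matched}
\E\,\KL(Q\|u)<\lambda-b,\qquad\E\,\KL(Q'\|v)<\lambda-b'.
\end{equation}

Fix $t\in(0,1)$. Given $Z=z$, the objective in (\ref{eq:Lambda}) is a smooth function of the vector $f(z,\cdot)$. It is invariant under adding constants, strictly concave modulo constants, zero at $f=0$, and at most $\log(1/\rho')-t(1-t)(\max f-\min f)$. It therefore has a unique maximizer with coordinate sum zero, which is bounded and measurable in $z$. For this $f$, let $Q\propto ue^{tf}$ and $Q'\propto ve^{-(1-t)f}$. The first-order condition says exactly that $Q$ and $Q'$ are matched. The terms linear in $f$ then cancel, and
\[
(1-t)\E\,\KL(Q\|u)+t\,\E\,\KL(Q'\|v)=\Lambda(t;u,v\mid Z).
\]

Consider the set of points $(s,s')$ with $s\geq\E\,\KL(Q\|u)+b$ and $s'\geq\E\,\KL(Q'\|v)+b'$ for some matched pair. This set is convex. If it missed the quadrant $\{s<\lambda,\,s'<\lambda\}$, a separating line would give some $t\in[0,1]$ with $(1-t)s+ts'\geq\lambda$ on the whole set. For $0<t<1$, this contradicts the last display and $C<\lambda$. For $t=0$, the pair $Q=Q'=u$ gives $b\geq\lambda$, which is impossible since $C\geq\max\{b,b'\}$. The case $t=1$ is symmetric. This proves (\ref{eq:matched}).

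Let $Q_i,Q_i'$ be the values of this pair for worker $i$. Given $Z_1,\dots,Z_m$, both $\bigotimes_iQ_i$ and $\bigotimes_iQ_i'$ have conditional mean $\mu=\bigotimes_i\E[Q_i\mid Z_i]$. Let $A$ be one of the sets $\{\psi\geq1/2\}$ and $\{\psi<1/2\}$ with $\mu(A)\geq1/2$, chosen as a function of $Z_1,\dots,Z_m$. Let $A^+$ be the set of points within Hamming distance $m^{2/3}$ of $A$. The bounded differences inequality gives $\mu(A^+)=1-o(1)$ uniformly.

By Markov's inequality, both $\bigotimes_iQ_i$ and $\bigotimes_iQ'_i$ give $A^+$ mass at least $1/2$, with probability tending to $1$ over the crowd. By (\ref{eq:cm}), (\ref{eq:matched}) and the law of large numbers, there is $\epsilon>0$ such that, with probability tending to $1$,
\[
P_u(A^+)\geq e^{-m(\lambda-b-\epsilon)},\qquad P_v(A^+)\geq e^{-m(\lambda-b'-\epsilon)}.
\]
Map each point of $A^+$ to a nearest point of $A$. This reduces its probability by a factor of at most $(1/\rho')^{m^{2/3}}$, and each point has at most $(m|\mathcal X|)^{m^{2/3}}$ preimages. Hence $P_u(A)\geq e^{-o(m)}P_u(A^+)$, and likewise for $P_v$. If $A=\{\psi\geq1/2\}$, then $\E_{P_u}\psi\geq P_u(A)/2$. Otherwise $\E_{P_v}(1-\psi)\geq P_v(A)/2$.
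\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:large}]
Call a class \emph{eligible} if its size is at least $N_0/(2k)$. We first show that the following statements hold together with probability at least $1-e^{-m^2}$.
\begin{enumerate}
\item[(a)] In each class $g$, at most $2n_ge^{-cm}+m^3$ majority labels are wrong.
\item[(b)] For each template $q$, integer $N\leq n$ and class $g$, at most $2N/m+m^3+K$ items of class $g$ satisfy $Nq(X_j)\geq mn_gP_g(X_j)$.
\item[(c)] For each eligible $h$ and each $\phi$, we have $\sum_{j:y_j=h}|V^h_j(\phi)|\leq2n_h/\sqrt m$.
\item[(d)] For each eligible $h$, there is a template $q$ such that at least half of the items of class $h$ satisfy $q(X_j)\geq e^{m(\KL_{hg}-\eta/2)}P_g(X_j)$ for all $g\neq h$.
\end{enumerate}

A sum $Y$ of independent indicators has $\E e^Y\leq e^{2\E Y}$, so $\PP(Y\geq2\E Y+m^3)\leq e^{-m^3}$. This gives (a). For (b), condition on the items that define $q$. By Markov's inequality, each other item of class $g$ satisfies the inequality with probability at most $N/(mn_g)$. There are $e^{o(m^2)}$ choices of the defining set, $N$ and $g$, so a union bound gives (b).

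For (c), an item of class $h$ has $|V^h_j(\phi)|\leq2$ and $\E|V^h_j(\phi)|\leq m^{-1/2}$. By Hoeffding's inequality, the probability of failure for class $h$ is at most $2^{mk}e^{-n_h/(2m)}$.

For (d), form $q$ from $K_1=\lceil8k/\eta\rceil$ items of class $h$, and let $x\sim P_h$ be independent of them. A binomial variable $Y$ with parameters $K_1$ and $p$ has $\E[p/(1+Y)]\leq1/(K_1+1)$. Therefore
\[
\E\frac{P_h(x)}{q(x)}\leq\Big(\frac{K_1+k}{K_1+1}\Big)^m\leq e^{\eta m/8}.
\]
Among $m^3$ templates formed from disjoint sets of items, one has $\E[P_h(x)/q(x)\mid q]\leq2e^{\eta m/8}$, except with probability $2^{-m^3}$. Condition on these $K_1m^3=o(n_h)$ items, and fix such a $q$. With probability $1-o(1)$, each remaining item of class $h$ satisfies $q(X_j)\geq e^{-\eta m/4}P_h(X_j)$ and $P_h(X_j)\geq e^{m(\KL_{hg}-\eta/4)}P_g(X_j)$ for all $g\neq h$. These items are independent, so (d) fails with conditional probability $e^{-\Omega(n_h)}$.

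Assume (a)--(d). We argue by induction over the rounds of Step 1. Suppose that all classes now in $\hat B$ are eligible and satisfy (\ref{eq:accuracy}). Let $M$ be the largest size of a class outside $\hat B$, with $M=0$ if there is none.

If $M\geq2N_0$, take a class outside $\hat B$ of size $M$, its template from (d), and $N'=\lfloor M/2\rfloor\geq N_0$. By (\ref{eq:visible}), at least half of its items satisfy
\[
N'q(X_j)\geq\tfrac13e^{\eta m/2}n_gP_g(X_j)\qquad\text{for all }g\in\hat B.
\]
By (\ref{eq:accuracy}), these items have $N'q(X_j)\geq e^{m^{3/4}}\hat F(X_j)$. So the round finds some $N\geq\lfloor M/2\rfloor$. Consequently, if a round finds no $N$, then $M<2N_0$. If it finds one, then $M\leq3N$, whether or not $M\geq2N_0$.

Consider a round that finds $N$, $J$ and $h$. An item of $J$ whose class $g$ is already in $\hat B$ satisfies the inequality in (b), because $e^{m^{3/4}-m^{2/3}}\geq m$. Since $N\geq e^{\sqrt m}$, there are $O(N/m)$ such items. By (a) and $M\leq3N$, the classes outside $\hat B$ contain $O(N/m)$ items with a wrong majority label. As $|J_h|\geq N/k$, it follows that $h\notin\hat B$ and that all but a fraction $O(1/m)$ of $J_h$ belongs to class $h$. Hence
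\[
N/(2k)\leq n_h\leq3N.
\]
In particular $h$ is eligible, and $\log(\hat n_h/n_h)=O(1)$. By (c) and (\ref{eq:l1}), $\sum_i\|\hat\pi^{(i)}_{h*}-\pi^{(i)}_{h*}\|_1=O(\sqrt m)$.

Finally, let $\hat p\in[1/(km),1]$ and $p\in[\rho,1]$. Treating $\hat p\geq\rho/2$ and $\hat p<\rho/2$ separately gives $|\log(\hat p/p)|\leq2\rho^{-1}\log(km)|\hat p-p|$. Thus $\max_x|\log(\hat P_h(x)/P_h(x))|=O(\sqrt m\log m)$, and (\ref{eq:accuracy}) holds for $h$. This completes the induction. Step 1 can therefore stop only by finding no $N$, and at that point every class outside $\hat B$ has fewer than $2N_0$ items.
\end{proof}

\end{document}
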